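# Learning the Transition of Concave-Convex Profiles: Sharp Confidence Limits on Equally Spaced Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The round trip time (RTT) at which a throughput profile turns from concave to convex separates well-tuned operation from a bottleneck. We determine how accurately it can be learned from $n_T$ independent bounded measurements, divided evenly among $n$ equally spaced RTTs with at least three at each. The error of a reported transition is the mean squared distance of the profile from a concave fit on its left and a convex fit on its right. For large $n$ and confidence $1-\alpha\ge 7/8$, the smallest error that can be guaranteed over all concave-convex profiles has order $\min\{1,\sqrt{\log(1/\alpha)\log(n/\alpha)}/n_T\}$. The lower bound applies to every estimator, and it is attained simultaneously at all points of a distribution-free confidence interval. We also show that the local modulus of continuity, an attainable benchmark for the minimizer of a convex function, is unattainable for the transition of a monotone profile. At fixed confidence its argument must be inflated by a factor of order $\sqrt{\log n}$, and this factor suffices.

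**Keywords:** Throughput Profile · Inflection Point · Minimax Lower Bound · Confidence Interval

## 1 Introduction

The mean throughput of a dedicated connection, viewed as a function of RTT, is typically concave at small RTTs and convex at large ones. The convex part points to a limit such as an exhausted buffer, so the *transition-RTT* between the two parts is used to compare configurations. Rao, Sen, Liu, Kettimuthu and Foster [11] estimate it by fitting a concave sigmoid piece to its left and a convex one to its right. Their distribution-free guarantee, of order $\sqrt{\log n_T/n_T}$ for $n_T$ measurements, concerns the excess error of the fitted curve. They leave open the derivation of confidence estimates for the transition itself.

We determine how good such estimates can be. We keep the two-piece squared-error criterion of [11], but allow arbitrary concave and convex pieces. For a profile $f=(f_1,\dots,f_n)$ at RTTs $\tau_1<\dots<\tau_n$, the error of reporting the transition $\tau_m$ is

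$$\Delta_f(m)=\frac1n\left[\min_{g\ \mathrm{concave}}\sum_{i\le m}(f_i-g_i)^2+\min_{g\ \mathrm{convex}}\sum_{i\ge m}(f_i-g_i)^2\right].\tag{1.1}$$

This is the part of the fitting error that is forced by the choice of $m$, and it vanishes exactly at the true transitions. At confidence $1-\alpha$, the critical level turns out to be

$$\varepsilon_*=\frac{\sqrt{\log(1/\alpha)\,\log(n/\alpha)}}{n_T}.$$

Suppose that $r=n_T/n\ge3$ independent measurements in $[0,1]$ are collected at each RTT, and that $\alpha\le1/8$. We prove the following.

(i) On a sufficiently large equally spaced grid, every estimator has error at least a constant multiple of $\min\{1,\varepsilon_*\}$, with probability greater than $\alpha$, at some non-increasing profile (Theorem 1).

(ii) On an equally spaced grid, there is an interval that, with probability at least $1-\alpha$, contains every true transition and contains only points of error $O(\varepsilon_*)$ (Theorem 3).

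(iii) On an arbitrary grid, error $O(\log(n/\alpha)/n_T)$ is attainable. At fixed $\alpha$, this order is optimal when successive RTTs double, as the larger RTTs in [11] approximately do. That lower bound assumes $r\ge\log n$ and uses non-monotone profiles (Theorem 2).

In statistics, the transition is the inflection point of an S-shaped regression function. Davies, Kovac and Meise [7] locate a smooth, nondegenerate inflection point to within order $(\log n/n)^{1/7}$, and Schmidt-Hieber, Munk and Dümbgen [12] give confidence intervals of that length for densities. Feng, Chen, Han, Carroll and Samworth [8] treat least squares under a local power-law condition, with a lower bound that matches up to a logarithm. A more demanding goal is to match, at every function, the accuracy allowed by its hardest single alternative. This benchmark is the *local modulus of continuity*. It is attainable for the value of a monotone or convex function [5] and for the minimizer of a convex function [4], although it fails in some location problems [6]. Theorem 4 shows that it fails for inflection points and gives the exact order of the penalty. For smooth, nondegenerate transitions, our interval also replaces the $\log n$ in the rate above by $\log\log n$.

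The closest precedent for the factor $\sqrt{\log n}$ is due to Wei, Wainwright and Guntuboyina [14], who found it as the squared separation needed to test against the monotone cone in Gaussian noise. Our lower bound adapts their idea of spreading a signal over geometric scales, and uses the standard second-moment method for sparse mixtures [1]. The upper bound has to do more than test one cone against another. It must handle all candidate transitions at once, without knowing where the informative scales are centered or how the noise is distributed. We show that a coarse interval reveals this center, and then apply a split-sample statistic of the type studied by Kim and Ramdas [10].

Section 2 sets out the measurement model, and Section 3 develops the geometry of concave-convex profiles. The lower and upper bounds are proved in Section 4. Section 5 converts them to interval lengths, and Section 6 concludes.

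## 2 Profiles and Measurements

Intervals of indices, such as $[a,b]$, consist of integers, and $\|\cdot\|$ is the Euclidean norm. A vector is concave, convex or affine on $[a,b]$ if its linear interpolant has that property on $[\tau_a,\tau_b]$. An index $k$ is a *transition* of $f\in\mathbb R^n$ if $f$ is concave on $[1,k]$ and convex on $[k,n]$. We write $T(f)$ for the set of transitions and call $f$ *concave-convex* if this set is nonempty. A *profile* is a concave-convex vector with entries in $[0,1]$.

At each $\tau_i$ we observe $r$ measurements with values in $[0,1]$ and mean $f_i$. All $n_T=nr$ measurements are independent, and their distributions are otherwise arbitrary. Throughout, $n\ge3$, $0<\alpha\le1/8$, and

$$t=\log(1/\alpha),\qquad \Lambda=\log(n/\alpha),$$

so that $2<t<\Lambda$ and $\varepsilon_*=\sqrt{t\Lambda}/n_T$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

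Let $\delta_-(m)$ be the distance of $f$ from the concave vectors on $[1,m]$, and let $\delta_+(m)$ be its distance from the convex vectors on $[m,n]$. Then $n\Delta_f(m)=\delta_-(m)^2+\delta_+(m)^2$. The function $\delta_-$ is non-decreasing and $\delta_+$ is non-increasing. The *reflection* $f_i\mapsto1-f_{n+1-i}$, with the grid mirrored, preserves the class of profiles and exchanges the roles of $\delta_-$ and $\delta_+$.

For the upper bounds, we average three disjoint groups of $\lfloor r/3\rfloor$ measurements at each RTT. This gives vectors $Y^{(1)},Y^{(2)},Y^{(3)}$ with mean $f$ and mutually independent errors. By Hoeffding's lemma [9], each error $\xi$ is $\sigma$-sub-Gaussian, meaning that $\mathbf Ee^{s\xi}\le e^{s^2\sigma^2/2}$ for all $s$, with

$$\sigma^2=\frac1{4\lfloor r/3\rfloor}\le\frac2r.$$

Nothing else about the noise is used. In particular, one Gaussian measurement of known variance per RTT would suffice, since it can be split into three independent copies by randomization [4].

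We need two standard inequalities. For independent $\sigma$-sub-Gaussian $\xi_i$ and a fixed vector $v$, the exponential maximal inequality states that

$$\mathbf P\Big\{\max_l\Big|\sum_{i\le l}v_i\xi_i\Big|>z\sigma\|v\|\Big\}\le2e^{-z^2/2}.\tag{2.1}$$

Next, let $X_1,\dots,X_d$ be independent with $\mathbf P\{|X_l|>z\sigma\}\le2e^{-z^2/2}$ for all $z>0$. Integrating the tail gives $\mathbf E\exp(X_l^2/4\sigma^2)\le3$, and hence

$$\mathbf P\Big\{\sum_lX_l^2>16\sigma^2\Lambda\Big\}\le3^de^{-4\Lambda}.\tag{2.2}$$

## 3 Throughput Profiles: Departures from Convexity

This section is deterministic. The vector $f$ is concave-convex, and $k\in T(f)$.

### 3.1 Nearest Convex Fits

The first two lemmas hold on any grid. Let $m\le k$, let $g$ be the convex vector on $[m,n]$ nearest to $f$, and put $w=f-g$ on $[m,n]$. Since the convex vectors form a closed convex cone,

$$\langle w,v\rangle\le0\ \text{ for all convex }v,\qquad\langle w,g\rangle=0,\qquad\langle w,f\rangle=\|w\|^2=\delta_+(m)^2.\tag{3.1}$$

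In particular, $w$ is orthogonal to the affine vectors.

**Lemma 1.** *If $w\ne0$, there is $b\in[k,n]$ such that $g$ is affine on $[m,b]$ and $w=0$ on $(b,n]$. Moreover, $w_m<0$, $w_b<0$, and $w_j>0$ for some $j\in(m,k]$.*

*Proof.* Define $W(x)=\sum_iw_i(\tau_i-x)_+$ for real $x$. This function is piecewise linear, and its slope jumps by $w_i$ at $\tau_i$. By (3.1), it is nonpositive and vanishes outside $(\tau_m,\tau_n)$. Write $g$ as an affine vector plus a nonnegative combination of hinges $(\tau-\tau_i)_+$. The identity $\langle w,g\rangle=0$ then shows that $g$ has no kink where $W<0$.

Let $(\tau_a,\tau_b)$ be a component of the nonempty set $\{W<0\}$. Then $g$ is affine on $[a,b]$. The slope changes of $W$ give $w_a<0$, $w_b<0$, and $w_j>0$ for some $j\in(a,b)$. Thus $w$ is not convex on $[a,b]$, which forces $a<k$. If $j>k$, convexity of $w$ on $[k,b]$ gives $w_k>0$, so we may take $j\le k$.

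On $[m,k]$ the vector $w$ is concave, so $w_a<0<w_j$ implies that $w<0$ on $[m,a]$. Hence no other component lies to the left. As this holds for each component, there is only one. It follows that $w$ vanishes outside $[a,b]$, and so $a=m$. Finally, if $b<k$, the values $w_j>0$, $w_b<0$ and $w_{b+1}=0$ would contradict concavity. □

The first assertion of the next lemma is known; see, for example, [13].

**Lemma 2.** *If $v$ and $v'$ are convex on an interval and $v$ is orthogonal to the affine vectors there, then $\langle v,v'\rangle\ge0$. Consequently, a vector within distance $R$ of both a convex vector and a concave vector is within distance $3R$ of an affine vector.*

*Proof.* We may assume $v\ne0$, so that $\{i:v_i<0\}$ is a nonempty interval. Let $\ell$ be the chord of $v'$ over this interval, or a supporting line if the interval is a single point. Then $v_i(v'_i-\ell_i)\ge0$ for all $i$, and summing gives the first claim.

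For the second claim, let $g_+$ and $g_-$ be the convex and concave approximations. Let $v$ be $g_+$ minus its least squares line. Then $\|v\|^2=\langle v,g_+\rangle\le\langle v,g_+-g_-\rangle\le2R\|v\|$, so $g_+$ is within $2R$ of an affine vector. □

### 3.2 Contrasts on Equally Spaced Grids

For the rest of this section the grid is equally spaced. A *contrast of width $h$* is the unit vector $\psi$ with values $(-1,2,-1)/\sqrt{6h}$ on three adjacent blocks of $h$ indices each, and zero elsewhere. Block comparisons of this kind are used to test convexity in [2]. With $\nu_j=2f_j-f_{j-1}-f_{j+1}$, we have

$$\langle\psi,f\rangle=\frac1{\sqrt{6h}}\sum_j\nu_j\sum_{i\in\text{middle block}}(h-|i-j|)_+ .$$

Thus $\langle\psi,f\rangle\le0$ if $f$ is convex on the support of $\psi$, and $\psi$ is orthogonal to the affine vectors. The *core* of $\psi$ consists of the indices within distance $h/2$ of its middle block. For $j$ in the core, the inner sum is at least $h^2/8$. Therefore, if $f$ is concave on the support,

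$$0\le\sum_{j\in\text{core}}\nu_j\le20h^{-3/2}\langle\psi,f\rangle.\tag{3.2}$$

The next lemma says that a concave-convex vector of small norm has no sharp features away from its ends. This is the property that fails on a doubling grid.

**Lemma 3.** *Let $u$ be concave-convex on $[p,q]$. Let $\psi$ be a contrast of width $h$ supported in $[p,q]$, at distance at least $D>0$ from both $p$ and $q$. Then $|\langle\psi,u\rangle|\le13\|u\|\sqrt{h/D}$.*

*Proof.* The unit increments of $u$ are first non-increasing and then non-decreasing. So, among three consecutive increments over $j$ steps each, the middle one cannot strictly exceed both others. Otherwise its largest unit increment would exceed both an earlier and a later one.

Fix $i$ with $e=\min(i-p,q-i)\ge2$, and let $1\le j\le e/2$. Let $K$ be the largest of $|u_{i\pm j}|$ and $|u_{i\pm2j}|$. If $u_i>3K$, the increment from $i-j$ to $i$ exceeds both its neighbors. If $u_i<-3K$, the increment from $i$ to $i+j$ does. Hence

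$$u_i^2\le9\,(u_{i-2j}^2+u_{i-j}^2+u_{i+j}^2+u_{i+2j}^2).$$

There are at least $e/3$ values of $j$, and summing over them counts each index at most twice. This gives $u_i^2\le54\|u\|^2/e$, which also holds for $e=1$. Now apply Cauchy–Schwarz on the $3h$ indices of the support. □

For $m\le k$, let $M(m)$ be the maximum of zero and all values $\langle\psi,f\rangle$ with $\psi$ supported in $[m,n]$. Let $\eta(m)$ be the distance of $f$ from the affine vectors on $[m,k]$.

**Lemma 4.** *For $m<k$, we have $\delta_+(m)\le C\,(\eta(m)+M(m))$.*

*Proof.* Write $\eta=\eta(m)$ and $M=M(m)$. Subtract from $f$ its least squares line on $[m,k]$, which changes none of the three quantities. Now $f$ has norm $\eta$ on $[m,k]$. Lemma 2, applied there to $-f$ and the indicator of $\{k\}$, gives $f_k\le0$. By convexity, $\{i\ge k:f_i\le0\}$ is an interval $[k,b]$. Put

$$h=\min\{\lfloor(k-m+1)/2\rfloor,\ b-k\},\qquad A=\sqrt6M+\sqrt5\eta .$$

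If $h\ge1$, the contrast supported on $[k-2h+1,k+h]$ and Cauchy–Schwarz on its first two blocks give $\sum_{k<i\le k+h}|f_i|\le A\sqrt h$. A nonnegative concave sequence of length $h$ has sum at least $\max\{1,(h-1)/2\}\ge h/3$ times its maximum. So $|f_i|\le V:=3A/\sqrt h$ on $(k,k+h]$, and the norm of $f$ there is at most $3A$.

If $h=b-k$, including the case $h=0$, take $g=0$ on $[m,b]$ and $g=f$ on $(b,n]$. This vector is convex, and $\|f-g\|\le\eta+3A$.

Otherwise put $j=k+h$. Take $g=f$ on $[j,n]$ and $g_i=f_j+(j-i)V/h$ on $[m,j]$. This vector is convex because

$$-V/h\le(f_j-f_k)/h\le f_{j+1}-f_j .$$

Since $j-m\le3h$, we have $|g_i|\le3V$ on the at most $4h$ indices of $[m,j]$. Hence $\|f-g\|\le\eta+3A+18A$. □

We next bound $\eta(m)$ using contrasts that depend on neither $m$ nor $k$. Given an interval $[p,q]$ and $H\in\{1,2,4,\dots\}$, consider the indices $j$ with $H\le\min(j-p,q-j)<2H$. Those with $j-p\le q-j$ form the *left shell of size $H$*, and the others form the *right shell*. The shells are intervals of at most $H$ points, and they partition $(p,q)$.

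For $H\ge4$, associate with the left shell the index range $[p+3H/4,\ p+9H/4-1]$. If this range lies in $[p,q]$, the contrast of width $H/2$ supported on it is a *shell contrast*. Its core is $[p+H,p+2H-1]$, which contains the shell. Right shell contrasts are the mirror images. The ranges for $H$ and $4H$ are disjoint. Sorting by side and by the parity of $\log_2H$ therefore divides the shell contrasts into four *chains*, each with disjoint supports.

**Lemma 5.** *Let $p\le m<k\le q$, and suppose that $f$ is within distance $\rho$ of an affine vector on $[p,q]$. Then*

$$\eta(m)^2\le C\Big(\sum_\psi\langle\psi,f\rangle^2+M(m)^{3/2}\rho^{1/2}\Big),$$

*where the sum is over the shell contrasts of $[p,q]$ that are supported in $[m,k]$.*

*Proof.* On $[m,k]$, the vector $f$ differs by an affine vector from $-\sum_{m<j<k}\nu_j\phi_j$, with all $\nu_j\ge0$. For each $j$ we may choose either $\phi_j(i)=(j-i)_+$ or $\phi_j(i)=(i-j)_+$. It suffices to bound the norm of this sum for one choice. Call a shell of $[p,q]$ *good* if it has a shell contrast supported in $[m,k]$.

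For a good left shell of size $H$, let $\mu_H$ be the value of its contrast at $f$, and use the hinges $(j-i)_+$. By (3.2), the contribution of this shell lies pointwise between $0$ and $C\mu_HH^{-1/2}\mathbf 1_{[p,p+2H)}$. The vectors $H^{-1/2}\mathbf 1_{[p,p+2H)}$ have inner products $2\sqrt{H/H'}$ for $H\le H'$, so their Gram matrix has bounded row sums. The good left shells thus contribute squared norm at most $C\sum_H\mu_H^2$. The good right shells are symmetric.

Any other shell that meets $(m,k)$ either has size at most $2$, or has an associated range containing $m$ or $k$. An index lies in at most two ranges on each side, so there are at most twelve such shells. Fix one, $Q$, of size $H$.

Let $Q'$ be a shell of $[m,k]$, of size $G$, that meets $Q$. Then $G\le H$, since $[m,k]\subseteq[p,q]$. For $j\in Q\cap Q'$, choose the hinge that is nonzero toward the nearer end of $[m,k]$. Its norm is at most $(2G)^{3/2}$. The interval $Q\cap Q'$ is covered by the middle blocks of at most two contrasts of width $\lceil G/2\rceil$, with each block starting at some $j\in Q\cap Q'$. Such a contrast is supported in $[j-G,j+G]\subseteq[m,k]$, so its value is at most $M(m)$. Its value is also at most $C\rho\sqrt{G/H}$. For $G\le H/2$ this is Lemma 3 with $D=H/2$, applied to $f$ minus its affine approximation, and for $G=H$ it is Cauchy–Schwarz.

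By (3.2), the indices in $Q\cap Q'$ therefore contribute norm at most

$$C\min\{M(m),\ \rho\sqrt{G/H}\}\le C\,M(m)^{3/4}\rho^{1/4}(G/H)^{1/8}.$$

There are at most two shells $Q'$ of each size. Summing the geometric series in $G$, and then summing over the at most twelve shells $Q$, proves the lemma. □

## 4 Confidence Estimates for the Transition

### 4.1 A Limit for All Estimators

We start from a profile with a long affine middle section. A small perturbation, spread over many scales, can force the transition to either end of that section.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. On an equally spaced grid with $n\ge n_0$, for any $r\ge1$, $\alpha\in(0,1/8]$ and possibly randomized estimator $\hat m$, there is a non-increasing profile $f$ such that, with Bernoulli measurements,*

$$\mathbf P\{\Delta_f(\hat m)\ge c\min(1,\varepsilon_*)\}>\alpha .$$

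*Proof.* Let $a=\lfloor n/4\rfloor$. Let $f^0$ equal $3/4$ on $[1,a]$ and $1/4$ on $[n+1-a,n]$, and be affine in between. Its middle slope is $-\gamma$ with $\gamma\ge1/(2n)$, and it is invariant under reflection.

Put $d_0=\lfloor\frac16\log_4n\rfloor$ and choose parameters as follows.

| Case | $d$ | $s$ | $h_0$ | $\beta$ |
|---|---|---|---|---|
| $t\le d_0$ | $d_0$ | $\lfloor\sqrt{dt}\rfloor$ | $\lceil n^{2/3}\rceil$ | $1/50$ |
| $t>d_0$ | $1$ | $1$ | $\lfloor n/40\rfloor$ | $10^{-3}\sqrt{\min(t,n_T)}$ |

Set $k=a+h_0$ and $h_j=4^jh_0$. For $n\ge n_0$, both cases satisfy $1\le s\le d$ and

$$k+2h_d\le\frac n2,\qquad\frac{\beta}{\sqrt r\,h_0^{3/2}}\le\frac1{2n},\qquad\frac{s\beta^2}{n_T}\ge c\min(1,\varepsilon_*).\tag{4.1}$$

The last inequality uses $\Lambda\le Cd$ in the first case and $\Lambda\le Ct$ in the second.

For $1\le j\le d$, let $v_j$ be the tent that vanishes outside $(a,k+h_j)$ and has its peak, of height $h_j^{-1/2}$, at $k$. For an $s$-element set $S\subseteq[1,d]$, define

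$$f^S=f^0+\frac\beta{\sqrt r}\sum_{j\in S}v_j .$$

By (4.1), the slope of $f^S$ on $[a,k]$ is a constant in $[-\gamma,0]$. After $k$, the slope starts below $-\gamma$ and is non-decreasing, ending at $0$. Thus $f^S$ is a non-increasing profile with transition $k$.

For each $j\in S$, the slope of $f^S$ increases by $\beta r^{-1/2}h_j^{-3/2}$ at $k+h_j$. Let $\psi_j$ be the contrast of width $h_j/4$ whose middle block starts there. These contrasts have disjoint supports in $[k,k+2h_d]$. Applying (3.2) to $-f^S$ gives $\langle\psi_j,f^S\rangle\le-\beta/(160\sqrt r)$, whereas $\langle\psi_j,g\rangle\ge0$ for concave $g$. Bessel's inequality yields

$$\Delta_{f^S}(m)\ge\frac{s\beta^2}{160^2\,n_T}\qquad\text{for all }m\ge k+2h_d.\tag{4.2}$$

Now form $s$ disjoint groups of $\lfloor d/s\rfloor$ elements of $[1,d]$. Draw $S$ by choosing one element uniformly and independently from each group. Let $L$ be the likelihood ratio of the resulting mixture with respect to $f^0$, and let $\mathbf E_0$ denote expectation under $f^0$. We have $f^0_i(1-f^0_i)\ge3/16$ and $\langle v_j,v_l\rangle\le2\cdot2^{-|j-l|}$. For an independent copy $S'$ of $S$, it follows that

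$$\mathbf E_0L^2=\mathbf E\prod_i\left(1+\frac{(f^S_i-f^0_i)(f^{S'}_i-f^0_i)}{f^0_i(1-f^0_i)}\right)^r\le\mathbf E\exp\Big(11\beta^2\sum_{j\in S,\ l\in S'}2^{-|j-l|}\Big).$$

In the second case, the right side is $e^{11\beta^2}\le e^{t/8}$. In the first case, condition on $S'$ and put $F(j)=\sum_{l\in S'}2^{-|j-l|}$. Then $F\le3$ and $\sum_jF(j)\le3s$. Independence across groups and the inequality $e^x\le1+2x$ on $[0,1]$ give

$$\mathbf E_0L^2\le\exp\Big(\frac{66\beta^2s}{\lfloor d/s\rfloor}\Big)\le\exp\Big(\frac{132\beta^2s^2}d\Big)\le e^{t/8}.$$

Let $L'$ be the likelihood ratio of the reflected mixture. The two ratios depend on opposite halves of the grid, so they are independent and identically distributed under $f^0$. Hölder's inequality gives $(\mathbf E_0\sqrt L)^2\,\mathbf E_0L^2\ge1$. Hence, by Cauchy–Schwarz,

$$\mathbf E_0\min(L,L')\ge\tfrac12\big(\mathbf E_0\sqrt{LL'}\big)^2=\tfrac12\big(\mathbf E_0\sqrt L\big)^4\ge\tfrac12e^{-t/4}>2\alpha,$$

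where the last step uses $t\ge\log8$. So either $\{\hat m>n/2\}$ has probability greater than $\alpha$ under the first mixture, or its complement does under the reflected mixture. The same then holds for some component of that mixture, and (4.1) and (4.2) finish the proof. □

### 4.2 Estimates for Arbitrary Grids

Our first interval collects the transitions of all fits with small multiscale residuals, in the manner of [7]. A *ramp* is a vector that is nonnegative and monotone on some index interval and zero elsewhere. Define

$$\|x\|_*=\sup\{|\langle v,x\rangle|: v\text{ is a ramp},\ \|v\|=1\},\qquad\lambda=7\sigma\sqrt\Lambda,\qquad R=40\sigma\sqrt\Lambda .$$

Let $p$ and $q$ be the smallest and largest transitions among all concave-convex $g$ with $\|Y^{(1)}-g\|_*\le\lambda$. If there is no such $g$, put $[p,q]=[1,n]$.

**Theorem 2.** *(i) On any grid, for $r\ge3$ and any profile $f$, with probability at least $1-\alpha/4$,*

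$$T(f)\subseteq[p,q],\qquad\delta_+(p)\le R,\qquad\delta_-(q)\le R.\tag{4.3}$$

*On this event, $\Delta_f(m)\le C\log(n/\alpha)/n_T$ for all $m\in[p,q]$.*

*(ii) Let $\tau_i=2^i$, $n\ge9$ and $r\ge\log n$. For every estimator $\hat m$ there is a profile $f$, not necessarily monotone, such that with Bernoulli measurements*

$$\mathbf P\Big\{\Delta_f(\hat m)\ge\frac{\log n}{56\,n_T}\Big\}\ge1-2n^{-1/3}.$$

*Proof.* (i) Put $\xi=Y^{(1)}-f$ and fix $a$. Divide $[a,n]$ into successive blocks of lengths $2^l$, $l=0,1,\dots$, truncating the last. Let $X_l$ be $2^{-l/2}$ times the largest absolute partial sum of $\xi$ in block $l$.

For a non-increasing ramp $v$ starting at $a$, let $v^{(l)}$ be its first value in block $l$. Comparing this value with the entries of the preceding block shows that $\sum_l2^l(v^{(l)})^2\le3\|v\|^2$. Summation by parts in each block gives

$$|\langle v,\xi\rangle|\le\sum_l2^{l/2}v^{(l)}X_l\le\sqrt3\,\|v\|\Big(\sum_lX_l^2\Big)^{1/2}.$$

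There are at most $1+\log_2n$ blocks. By (2.1) and (2.2), the right side is at most $\lambda\|v\|$ except with probability $3n^2e^{-4\Lambda}$. A union bound over $a$ and the two directions gives $\|\xi\|_*\le\lambda$ except with probability $6n^3e^{-4\Lambda}\le\alpha/4$.

On this event $f$ is among the admissible fits, so $T(f)\subseteq[p,q]$. There is also a vector $\tilde g$ that is convex on $[p,n]$ with $\|f-\tilde g\|_*\le2\lambda$. Let $w$ be the residual in (3.1) for $m=p$. If it is nonzero, Lemma 1 shows that it is concave on $[p,k]$, convex on $(k,b]$, and zero afterwards. Splitting it into monotone pieces, and then by sign, writes it as a signed sum of at most eight ramps with disjoint supports. Therefore

$$\|w\|^2=\langle w,f\rangle\le\langle w,f-\tilde g\rangle\le2\sqrt8\,\lambda\|w\|\le R\|w\| .$$

Reflection gives $\delta_-(q)\le R$. The monotonicity of $\delta_\pm$ then gives $\Delta_f\le2R^2/n$ on $[p,q]$.

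(ii) Put $A=\frac14\sqrt{\log n/r}$. For even $k\in[2,n-2]$, let

$$f^k_i=\tfrac12+A\,2^{i-k}\mathbf 1\{i\le k\}.$$

This profile is affine on $[1,k]$ and convex on $[k,n]$. On this grid, $2g_{i-1}-3g_i+g_{i+1}$ is nonnegative for convex $g$ and nonpositive for concave $g$. For $f^k$ it equals $-2A$ at $i=k$ and $2A$ at $i=k+1$. Hence $\Delta_{f^k}(m)\ge4A^2/(14n)=\log n/(56n_T)$ unless $m\in\{k,k+1\}$.

The events $\{\hat m\in\{k,k+1\}\}$ are disjoint, and there are at least $n/3$ of them. So one has probability at most $3/n$ under the constant profile $1/2$. The likelihood ratio of the corresponding $f^k$ has second moment at most $\exp(16rA^2/3)=n^{1/3}$. By Cauchy–Schwarz, that event has probability at most $\sqrt3\,n^{-1/3}$ under $f^k$. □

Geometric grids are also known to slow down the estimation of a convex function [3]. Here they allow a narrow peak to hide at any of order $n$ locations.

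### 4.3 Estimates for Equally Spaced Grids

On the event (4.3), Lemma 2 places $f$ within $3R$ of an affine vector on $[p,q]$. Lemma 3 then confines its sharp features to the vicinity of $p$ and $q$. We use the other two samples to look there for two kinds of evidence against convexity.

**Single contrasts.** A contrast of width $h$ is *near* if its support is within distance $\Lambda h$ of $p$ or $q$. A near contrast is *significant* if

$$\langle\psi,Y^{(2)}\rangle>\lambda_1:=25\sigma\sqrt{t+\log\Lambda}.$$

**Runs.** List a chain of shell contrasts of $[p,q]$ from left to right as $\psi_1,\psi_2,\dots$. Put $Z_j=\langle\psi_j,Y^{(2)}\rangle$ and $Z'_j=\langle\psi_j,Y^{(3)}\rangle$, and let $Z$ be the vector of all $Z_j$ in the chain. A *run* $J$ is a set of consecutive members, and its support is the union of their supports. It is *significant* if

$$\sum_{j\in J}(Z_j)_+Z'_j>6\sigma\sqrt t\,\|Z\| .$$

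Let $\hat m_L$ be the smallest $m\ge p$ such that no significant contrast or run is supported in $[m,n]$. Define $\hat m_U$ by applying the same rule to the reflected data and reflecting the resulting index.

**Theorem 3.** *On an equally spaced grid, let $r\ge3$ and $\alpha\in(0,1/8]$. For every profile $f$ and all measurement distributions allowed in Section 2, with probability at least $1-\alpha$,*

$$T(f)\subseteq[\hat m_L,\hat m_U]\qquad\text{and}\qquad\max_{\hat m_L\le m\le\hat m_U}\Delta_f(m)\le C\varepsilon_* .$$

*Proof.* Condition on a value of $Y^{(1)}$ for which (4.3) holds. The near contrasts and the chains are then fixed. We first control the noise in both.

Consider the near contrasts with $H/2<h\le H$, where $H$ is a power of two. Each is supported in a window $[lH,(l+4)H)$, and at most $2(2\Lambda+5)$ integers $l$ are needed. There are at most $2\Lambda$ values of $H$, and so at most $18\Lambda^2$ windows in all.

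Apply (2.1) in each window with $z^2=7(t+\log\Lambda)$. Except with probability $36\Lambda^2e^{-z^2/2}\le\alpha/4$, all partial sums of $Y^{(2)}-f$ in every window are at most $2z\sigma\sqrt H$ in absolute value. A contrast combines four partial sums with coefficients $(1,-3,3,-1)/\sqrt{6h}$. Hence

$$|\langle\psi,Y^{(2)}-f\rangle|\le16z\sigma/\sqrt3\le\lambda_1\qquad\text{for all near }\psi.\tag{4.4}$$

For a chain, put $\mu_j=\langle\psi_j,f\rangle$. Its members are orthonormal, supported in $[p,q]$, and orthogonal to the affine vectors. Bessel's inequality therefore gives $\|\mu\|\le3R$. The chain has at most $\Lambda$ members, and all the errors $Z_j-\mu_j$ and $Z'_j-\mu_j$ are independent and $\sigma$-sub-Gaussian.

A sum over a run is a difference of two partial sums. Apply (2.2) once, and apply (2.1) twice with $z=3\sqrt t$, the second time conditionally on $Z$. We obtain, simultaneously for all runs $J$,

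$$\begin{gathered}\|Z\|\le3R+4\sigma\sqrt\Lambda,\qquad\Big|\sum_{j\in J}\mu_j(Z_j-\mu_j)\Big|\le6\sigma\sqrt t\,\|\mu\|,\\ \Big|\sum_{j\in J}(Z_j)_+(Z'_j-\mu_j)\Big|\le6\sigma\sqrt t\,\|Z\|.\end{gathered}\tag{4.5}$$

The failure probability over the four chains is at most $4(3^\Lambda e^{-4\Lambda}+4e^{-9t/2})\le\alpha/8$.

Assume (4.4) and (4.5), and let $k\in T(f)$. Every contrast supported in $[k,n]$ has a nonpositive value at $f$. So no contrast or run supported there is significant, and $\hat m_L\le k$.

Put $m=\hat m_L$ and consider a contrast supported in $[m,n]$. If it is near, it is not significant, so its value at $f$ is at most $2\lambda_1$. Otherwise its support lies in $(q,n]$ or in $(p,q)$. In the first case its value is nonpositive. In the second, Lemma 3 with $D=\Lambda h$ bounds its value by $39R/\sqrt\Lambda\le C\sigma$. Thus

$$M(\hat m_L)\le C\sigma\sqrt{t+\log\Lambda}.\tag{4.6}$$

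If $m=k$, then $\delta_+(m)=0$, so suppose that $m<k$. In each chain, the members supported in $[m,k]$ form a run $J$, possibly empty. This run is not significant, and $\mu_j\ge0$ on it by concavity. Using (4.5), we get

$$\begin{aligned}\sum_{j\in J}\mu_j^2&\le\sum_{j\in J}\mu_j(Z_j)_++6\sigma\sqrt t\,\|\mu\|\\&\le\sum_{j\in J}(Z_j)_+Z'_j+6\sigma\sqrt t\,(\|Z\|+\|\mu\|)\\&\le6\sigma\sqrt t\,(2\|Z\|+\|\mu\|)\le C\sigma^2\sqrt{t\Lambda}.\end{aligned}$$

Lemma 4 and Lemma 5, with $\rho=3R$, now give

$$\delta_+(m)^2\le C\sigma^2\Big[\sqrt{t\Lambda}+(t+\log\Lambda)^{3/4}\Lambda^{1/4}+t+\log\Lambda\Big]\le C\sigma^2\sqrt{t\Lambda}.$$

The last step uses $1\le t\le\Lambda$, which implies both $(t+\log\Lambda)^3\le Ct^2\Lambda$ and $t+\log\Lambda\le C\sqrt{t\Lambda}$.

By reflection, $\hat m_U\ge k$ for all $k\in T(f)$, and $\delta_-(\hat m_U)^2$ satisfies the same bound. The total failure probability is at most $\alpha/4+2(\alpha/4+\alpha/8)=\alpha$. The monotonicity of $\delta_\pm$ and the bound $\sigma^2\le2/r$ complete the proof. □

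Since $\Delta_f\le1$ always, Theorems 1 and 3 match up to an absolute constant for all $n\ge n_0$, $r\ge3$ and $\alpha\le1/8$. In particular, an entire interval with guaranteed coverage has the same order of worst-case error as the best single estimate.

## 5 Interval Lengths and the Local Benchmark

We now measure accuracy in grid steps. For a non-increasing profile $f$, let $\omega_f(\varepsilon)$ be the diameter of

$$\bigcup\big\{T(g):g\text{ is a non-increasing profile with }\|g-f\|^2\le n\varepsilon\big\}.$$

This is the analogue of the local modulus in [4]. The benchmark value of $\varepsilon$ has order $1/n_T$, the separation at which two specified profiles can be told apart in noise of constant variance. For the minimizer of a convex function in Gaussian noise, a single procedure attains the corresponding benchmark up to a constant [4]. Here the correct value of $\varepsilon$ has order $\varepsilon_*$.

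**Theorem 4.** *Let the grid be equally spaced and let $\alpha\in(0,1/8]$.*

*(i) For $r\ge3$ and every non-increasing profile $f$, with probability at least $1-\alpha$, the interval of Theorem 3 contains $T(f)$ and*

$$\hat m_U-\hat m_L\le4\,\omega_f(C\varepsilon_*)+4 .$$

*(ii) For $n\ge n_0(\alpha)$, $r\ge1$ and every estimator $\hat m$, there is a non-increasing profile $f$ such that, with Bernoulli measurements,*

$$\omega_f(c\varepsilon_*)\le8n^{5/6}\qquad\text{but}\qquad\mathbf P\{\operatorname{dist}(\hat m,T(f))\ge n/5\}>\alpha .$$

*(iii) Let $r\ge3$, and let $f$ be a profile of the form $f_i=F(i/n)$ with $F\in C^2[0,1]$. Suppose that $F''(x)/(x-x_0)\ge\kappa>0$ for some $x_0\in(0,1)$ and all $x\ne x_0$. With probability at least $1-\alpha$, the interval contains $T(f)$ and*

$$\frac{\hat m_U-\hat m_L}n\le C\left(\frac{\log(1/\alpha)+\log\log(n/\alpha)}{\kappa^2n_T}\right)^{1/7}+\frac6n .$$

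*Proof.* For (i) and (iii), we work on the event constructed in the proof of Theorem 3.

(i) Fix $k\in T(f)$ and put $m=\hat m_L$. By reflection, it suffices to show that $k-m\le2\omega_f(C\varepsilon_*)+2$. Let $g$ and $w$ be as in (3.1), so that $\|w\|^2\le Cn\varepsilon_*$. If $w=0$, then $m$ and $k$ are both transitions of $f$, and the claim follows.

Otherwise, take $b$ from Lemma 1, and let $\ell$ be the line that agrees with $g$ on $[m,b]$. Since $w$ vanishes after $b$ and is orthogonal to the affine vectors, $\ell$ is the least squares line of $f$ on $[m,b]$. Its slope is therefore nonpositive.

Let $j\in(m,k]$ be the first index with $w_j>0$, and let $y$ be the increasing line through $(j-1,w_{j-1})$ and $(j,w_j)$. We have $w\le y$ on $[m,k]$ by concavity. The same holds on $[k,b]$ by convexity, since $w_k\le y(k)$ and $w_b<0<y(b)$. As $w$ sums to zero, $y((m+b)/2)\ge0\ge y(j-1)$. Hence

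$$b-j\ge(b-m)/2-1\ge(k-m)/2-1 .$$

Define $\tilde g=\ell$ on $[j,b]$ and $\tilde g=f$ elsewhere. Concavity of $f-\ell$ on $[1,k]$ shows that $\tilde g=\min(f,\ell)$ on $[1,j]$. Since also $\tilde g_{j-1}\le\ell_{j-1}$, the vector $\tilde g$ is concave on $[1,b]$. On $[j,n]$ it equals $g$ and is convex. Thus $[j,b]\subseteq T(\tilde g)$. The inequalities $\ell_j<f_j$ and $\ell_b>f_b$ show that $\tilde g$ is non-increasing with entries in $[0,1]$. Finally, $\|\tilde g-f\|\le\|w\|$, so $\omega_f(C\varepsilon_*)\ge b-j$.

(ii) For large $n$, the first case in the proof of Theorem 1 applies. Up to reflection, that proof supplies $f=f^S$ with $\mathbf P\{\hat m>n/2\}>\alpha$. It also gives $\Delta_f(m)\ge c_1\varepsilon_*$ for $m\ge k+2h_d$, with an absolute constant $c_1>0$.

Put $h=\lceil n^{5/6}\rceil$, and let $\psi$ be the contrast of width $h$ whose middle block starts at $a$. By (3.2), $\langle\psi,f^0\rangle\ge h^{3/2}/(40n)\ge n^{1/4}/40$. Also $\|f-f^0\|\le\sqrt2\beta s\le d$. So $\delta_+(m)\ge n^{1/4}/40-d$ for $m\le a-h$, and for large $n$ these indices satisfy $\Delta_f(m)\ge c_1\varepsilon_*$ as well.

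If $\|g-f\|^2\le n\varepsilon$ and $m\in T(g)$, then $\Delta_f(m)\le2\varepsilon$. For $\varepsilon=c_1\varepsilon_*/3$, all such transitions, including those of $f$, must therefore lie in $(a-h,k+2h_d)$. This interval has length at most $8n^{5/6}$, and for large $n$ it lies at least $n/5$ below $n/2$.

(iii) Put $h=\lfloor(nx_0-\hat m_L)/3\rfloor$. If $h\ge1$, consider the contrast of width $h$ whose support starts at $\hat m_L$. The profile is concave on this support, and $\nu_j\ge\kappa h/n^3$ on the middle block. By (3.2), $\kappa h^{7/2}/n^3\le20M(\hat m_L)$. Then (4.6) gives

$$(h/n)^7\le C(t+\log\Lambda)/(\kappa^2n_T).$$

In all cases $nx_0-\hat m_L\le3h+3$. The reflected argument bounds $\hat m_U-nx_0$, and adding the two bounds proves the claim. □

Parts (i) and (ii) identify a threshold at fixed confidence. With a small constant in $\varepsilon=c\sqrt{\log n}/n_T$, every estimator misses the benchmark at some profile by a factor of order at least $n^{1/6}$. With a large constant, one confidence interval meets it at every non-increasing profile, up to a factor of four and four grid steps.

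## 6 Conclusions

We obtained the confidence estimates for the transition-RTT that were asked for in [11], and showed how far they can be improved. For the two-piece squared-error criterion on a large equally spaced grid with at least three measurements per RTT, the optimal guarantee has order $\min\{1,\sqrt{\log(1/\alpha)\log(n/\alpha)}/n_T\}$ for $\alpha\le1/8$. It requires neither a sigmoid model nor knowledge of the measurement distributions. At fixed confidence, the factor $\sqrt{\log n}$ is also the exact order of the penalty for adapting to the local modulus of a monotone profile.

Our constants are large and have not been optimized, so the results describe growth rates and do not give useful numerical intervals for a testbed with a dozen RTTs. We do not claim that the iterated logarithm in Theorem 4(iii) is necessary. It remains open to characterize the optimal error on a general grid, and to obtain Theorem 3 from a single bounded measurement per RTT.
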